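\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{W_{2,\lambda}^2}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Entropic Regularization in GANs by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic regularization makes Wasserstein GANs easier to train, but it also changes what they learn. Reshetova, Bai, Wu and \"Ozg\"ur determined this change for a linear generator and a Gaussian target: the regularized GAN soft-thresholds the principal components of the target. In this paper, we give a short, self-contained proof of their theorem. Completing a square removes the generator from the optimization, and one gradient computation solves the problem that remains. The proof needs no optimization over subspaces, no water-filling and no majorization, and it finds every minimizer, even for a singular target covariance. We also reprove their companion theorems. A second completion of the square shows that the Sinkhorn divergence recovers ordinary PCA, and a variance computation in a Hilbert space gives the $n^{-1/2}$ generalization bounds without covering numbers or chaining.
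\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) learns a map, the generator, which turns a known latent distribution into an approximation of the data distribution. Wasserstein GANs \citep{arjovsky} measure the quality of this approximation by an optimal transport cost. For computational reasons the cost is often regularized by an entropy term \citep{cuturi}, and sometimes debiased afterwards, which yields the Sinkhorn divergence \citep{genevay18}.

The effect of these choices can be worked out exactly when the target is Gaussian and the generator is linear with an $r$-dimensional input. Without regularization, the solution keeps the top $r$ principal components \citep{feizi}. The main theorem of \citet{reshetova} says that entropic regularization of strength $\lambda$ keeps the same directions and soft-thresholds their variances at $\lambda/2$. Their proof, the only one we know in the literature, has three stages. It first projects the target onto the subspace that supports the generator. It then solves a Gaussian rate-distortion problem in that subspace, coordinate by coordinate, by reverse water-filling. Finally it optimizes the subspace, using Schur's majorization theorem and the inequality for convex functions under weak majorization. The link between entropic transport and deconvolution explains the shift by $\lambda/2$, but the results on that link do not cover the theorem. They assume that the model is closed under domination \citep{rigollet}, or that the target is exactly a noisy version of a distribution in the model \citep{privatized}.

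In this paper, we minimize in a different order. A coupling of the latent variable with the whitened data has a cross-covariance matrix $C$. For fixed $C$, finding the best generator is a least-squares problem. What is left is a smooth function of $C$ on an open ball, and the rank constraint is expressed by the shape of $C$ alone. Setting the gradient to zero gives the eigenvectors and the threshold in a single equation. The complete proof consists of Lemma~\ref{lem:square} and the paragraphs that follow it. It uses the singular value decomposition and textbook facts about entropy, and no eigenvalue or trace inequality.

Both ingredients have precedents. Entropic transport between two fixed Gaussians was solved by \citet{janati} and \citet{delbarrio}, among others. With the square expanded, Lemma~\ref{lem:square} is the formula over correlation operators used by \citet{yun}, who solves it for $C$ with both marginals fixed. Reading off eigenvectors from a stationarity equation is the method of \citet{tipping} for probabilistic PCA and of \citet{chechik} for the Gaussian information bottleneck. Our observation is that eliminating the generator first joins these two steps, so that the transport problem for a fixed generator never has to be solved.

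We then treat the other three theorems of \citet{reshetova}, following the statements in the arXiv version. For the Sinkhorn divergence, our proof dispenses with the closed form of the Gaussian cost and with the positivity of the divergence. For the two generalization bounds, we estimate the dual potentials along the lines of \citet{mena}. In place of their chaining argument we use a weighted version of the Sobolev space argument that \citet{genevay19} gave for bounded domains.

\section{Preliminaries}

This section fixes the notation and defines the learning problems. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\ip{\cdot}{\cdot}$ for the corresponding inner product, and $\|\cdot\|_{\op}$ for the operator norm. A random vector $Z$ has law $P_Z$ and covariance matrix $K_Z$. All laws have finite second moments.

\subsection{Wasserstein GANs}

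Let $X\in\RR^r$ be the latent variable and $Y\in\RR^d$ the data, with $r\le d$, and let $\cG$ be a class of generators. The W2GAN minimizes $W_2^2(P_{G(X)},P_Y)$ over $G\in\cG$. Here $W_2^2(P_Z,P_Y)$ is the infimum of $\EE_\pi\|Z-Y\|^2$ over the set $\Pi(P_Z,P_Y)$ of couplings $\pi$.

\subsection{Entropic Wasserstein GANs}

Fix $\lambda>0$. The \emph{entropic W2GAN} and the \emph{Sinkhorn W2GAN} replace $W_2^2$, respectively, by
\begin{align*}
\W(P_Z,P_Y)&=\inf_{\pi\in\Pi(P_Z,P_Y)}\bigl\{\EE_\pi\|Z-Y\|^2+\lambda I_\pi(Z;Y)\bigr\},\\
S_\lambda(P_Z,P_Y)&=\W(P_Z,P_Y)-\tfrac12\W(P_Z,P_Z)-\tfrac12\W(P_Y,P_Y),
\end{align*}
where $I$ is mutual information in nats. We use three standard facts \citep{cover}: the data processing inequality, that conditioning does not increase differential entropy $h$, and that the Gaussian maximizes $h$ for a given covariance.

\section{Population Solution in the Linear/Gaussian Setting}

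Throughout this section $X\sim\cN(0,I_r)$ and $Y\sim\cN(0,K_Y)$, and the generator is an arbitrary matrix $G\in\RR^{d\times r}$. Thus $P_{GX}=\cN(0,GG^T)$. Let $\Lambda_1\ge\dots\ge\Lambda_d\ge0$ be the eigenvalues of $K_Y$. We call $e_1,\dots,e_r$ \emph{leading eigenvectors} if they are orthonormal and $K_Ye_i=\Lambda_ie_i$. The main theorem is the following.

\begin{theorem}[\citealp{reshetova}]\label{thm:soft}
A matrix $G\in\RR^{d\times r}$ minimizes $\W(P_{GX},P_Y)$ if and only if
\[
GG^T=\sum_{i=1}^r(\Lambda_i-\lambda/2)_+\,e_ie_i^T
\]
for some leading eigenvectors $e_1,\dots,e_r$, where $(x)_+=\max\{x,0\}$.
\end{theorem}

In particular, the entropic W2GAN discards every principal component whose variance is at most $\lambda/2$. The correction terms of the Sinkhorn divergence undo this shrinkage exactly.

\begin{theorem}[\citealp{reshetova}]\label{thm:sinkhorn}
A matrix $G\in\RR^{d\times r}$ minimizes $S_\lambda(P_{GX},P_Y)$ if and only if $GG^T=\sum_{i=1}^r\Lambda_i\,e_ie_i^T$ for some leading eigenvectors $e_1,\dots,e_r$.
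\end{theorem}

\subsection{Proofs of Theorems \ref{thm:soft} and \ref{thm:sinkhorn}}

Put $t=\lambda/2$. We begin by completing the square.

\begin{lemma}\label{lem:square}
Let $G\in\RR^{d\times r}$, $H\in\RR^{d\times k}$ and $\xi\sim\cN(0,I_k)$. Then
\begin{equation}\label{eq:square}
\W(P_{GX},P_{H\xi})=\min_{C\in\RR^{k\times r},\ \|C\|_{\op}<1}\bigl\{\|G-HC\|^2+\Phi(C)\bigr\},
\end{equation}
where $\Phi(C)=\|H\|^2-\|HC\|^2-t\ln\det(I_r-C^TC)$.
\end{lemma}

\begin{proof}
The left side equals the infimum of $\EE\|GX-H\xi\|^2+\lambda I(X;\xi)$ over couplings of $X$ and $\xi$. Indeed, $I(GX;H\xi)\le I(X;\xi)$ by data processing. Conversely, given a coupling $(Z,Z')$ of $P_{GX}$ and $P_{H\xi}$, draw $X$ given $GX=Z$ and, independently, $\xi$ given $H\xi=Z'$. Then $I(X;\xi)\le I(Z;Z')$, again by data processing.

For a coupling of $X$ and $\xi$, let $C=\EE[\xi X^T]$. The residual $N=\xi-CX$ is uncorrelated with $X$ and has covariance $I_k-CC^T$. Hence $\|C\|_{\op}\le1$ and
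\[
\EE\|GX-H\xi\|^2=\EE\|(G-HC)X-HN\|^2=\|G-HC\|^2+\|H\|^2-\|HC\|^2 .
\]
If $\|C\|_{\op}=1$, then $(X,\xi)$ lies in a hyperplane and $I(X;\xi)=\infty$. Otherwise
\[
I(X;\xi)=h(\xi)-h(N\mid X)\ge h(\xi)-h(N)\ge-\tfrac12\ln\det(I_k-CC^T).
\]
Every $C$ with $\|C\|_{\op}<1$ occurs with equality here: take $N\sim\cN(0,I_k-CC^T)$ independent of $X$ and set $\xi=CX+N$. Since $\det(I_k-CC^T)=\det(I_r-C^TC)$, this proves \eqref{eq:square}. The minimum is attained because $\Phi(C)\to\infty$ as $\|C\|_{\op}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Take $H=K_Y^{1/2}$. By \eqref{eq:square}, the optimal generators are exactly the matrices $G=HC$ for which $C$ minimizes $\Phi$. Such a $C$ exists, as $\Phi$ blows up at the boundary of the ball, and it satisfies $\nabla\Phi(C)=0$, that is,
\begin{equation}\label{eq:stationary}
K_YC=t\,C(I_r-C^TC)^{-1}.
\end{equation}
Write the singular value decomposition $C=\sum_i\rho_iu_iv_i^T$, with at most $r$ terms and $0<\rho_i<1$. Applying \eqref{eq:stationary} to $v_i$ shows that $u_i$ is an eigenvector of $K_Y$ with eigenvalue $\kappa_i=t/(1-\rho_i^2)>t$. Thus $\kappa_i\rho_i^2=\kappa_i-t$, and
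\begin{equation}\label{eq:value}
GG^T=\sum_i(\kappa_i-t)\,u_iu_i^T,\qquad
\Phi(C)=\Tr K_Y-\sum_i\Bigl(\kappa_i-t-t\ln\frac{\kappa_i}{t}\Bigr).
\end{equation}

Conversely, any family of at most $r$ orthonormal eigenvectors with eigenvalues $\kappa_i>t$ gives a matrix $C$ satisfying \eqref{eq:value}, by setting $\rho_i^2=1-t/\kappa_i$. The function $\kappa-t-t\ln(\kappa/t)$ is positive and strictly increasing for $\kappa>t$. So the optimal families are exactly those whose eigenvalues are the members of $\Lambda_1,\dots,\Lambda_r$ that exceed $t$.
\end{proof}

For the Sinkhorn divergence, the idea is to reuse the correlations $\rho_i$ between the generator and the data when coupling the generator with itself.

\begin{proof}[Proof of Theorem \ref{thm:sinkhorn}]
Denote the left side of \eqref{eq:square} by $w(G,H)$. Expanding the square,
\begin{equation}\label{eq:expanded}
w(G,H)=\|G\|^2+\|H\|^2-\max_{\|C\|_{\op}<1}\bigl\{2\ip{G}{HC}+t\ln\det(I_r-C^TC)\bigr\}.
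\end{equation}
Let $g_1,\dots,g_r$ be the columns of $G$. Restricting $C$ to diagonal matrices gives
\begin{equation}\label{eq:self}
\tfrac12w(G,G)\le\|G\|^2-\sum_{i=1}^r\gamma(\|g_i\|^2),\qquad
\gamma(\kappa):=\max_{0\le\rho<1}\Bigl\{\rho\kappa+\frac t2\ln(1-\rho^2)\Bigr\}.
\end{equation}
Here $\gamma(0)=0$, and $\gamma$ is strictly increasing because the maximizing $\rho$ is positive when $\kappa>0$.

Now take $H=K_Y^{1/2}$. Up to a constant, the Sinkhorn loss is $F(G)=w(G,H)-\frac12w(G,G)$. We show that its minimum is $F^*=\Tr K_Y-\sum_{i\le r}\gamma(\Lambda_i)$.

First let $G=HE$, where the columns of $E$ are leading eigenvectors, so that $g_i=\sqrt{\Lambda_i}\,e_i$. If $C$ is optimal for $w(G,G)$, then using $EC$ in \eqref{eq:expanded} gives $w(G,H)\le w(G,G)+\Tr K_Y-\|G\|^2$. Together with \eqref{eq:self}, this yields $F(G)\le F^*$.

Next let $G$ be arbitrary and let $C$ be optimal for $w(G,H)$. We may multiply $G$ and $C$ on the right by the same orthogonal matrix, so assume that the columns of $C$ are $\rho_iu_i$, with $0\le\rho_i<1$ and $u_1,\dots,u_r$ orthonormal. Let $B$ have columns $\sqrt{\rho_i}\,u_i$. By \eqref{eq:expanded}, \eqref{eq:self} and the choice $\rho=\rho_i$ in $\gamma$,
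\begin{align}
F(G)&\ge\Tr K_Y+\sum_{i=1}^r\bigl(\gamma(\|g_i\|^2)-2\rho_i\ip{g_i}{Hu_i}-t\ln(1-\rho_i^2)\bigr)\nonumber\\
&\ge\Psi(B)+\sum_{i:\rho_i>0}\rho_i\|g_i-Hu_i\|^2+\sum_{i:\rho_i=0}\gamma(\|g_i\|^2),\label{eq:square2}
\end{align}
where $\Psi(B)=\Tr K_Y-\|HB\|^2-\frac t2\ln\det\bigl(I_r-(B^TB)^2\bigr)$.

Like $\Phi$, the function $\Psi$ attains its minimum on the open unit ball of the operator norm, and every minimizer satisfies
\[
K_YB=t\,BB^TB\bigl(I_r-(B^TB)^2\bigr)^{-1}.
\]
As before, the left singular vectors of a minimizer that have nonzero singular values are eigenvectors of $K_Y$, with eigenvalues $\kappa_i>0$. There are at most $r$ of them, so
\[
\min\Psi\ge\Tr K_Y-\sum_i\gamma(\kappa_i)\ge F^*.
\]
Hence $F(G)\ge F^*$. If equality holds, then the matrix $B$ in \eqref{eq:square2} minimizes $\Psi$, its $\kappa_i$ are the nonzero members of $\Lambda_1,\dots,\Lambda_r$, and both sums in \eqref{eq:square2} vanish. So $g_i=\sqrt{\kappa_i}\,u_i$ when $\rho_i>0$ and $g_i=0$ otherwise, and $GG^T$ has the stated form.
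\end{proof}

\section{Generalization Error of the Empirical Solution}

We now drop the Gaussian assumptions and replace $P_Y$ by the empirical law $Q_Y^n$ of $n$ independent samples. For a loss $D\in\{\W,S_\lambda\}$, let $G^*$ and $G_n$ be minimizers over $\cG$ of $D(P_{G(X)},P_Y)$ and $D(P_{G(X)},Q_Y^n)$, respectively. The generalization error is
\[
\mathcal E_n(D)=\EE\bigl[D(P_{G_n(X)},P_Y)-D(P_{G^*(X)},P_Y)\bigr].
\]
A random vector $Z\in\RR^k$ is \emph{sub-Gaussian} if the norm $\|Z\|_\psi=\inf\{a>0:\EE e^{\|Z\|^2/a^2}\le2\}$ is finite. Its sub-Gaussian parameter is $\sigma^2(Z)=\|Z\|_\psi^2/(2k)$. Jensen's inequality gives $\|Z\|_{L^2}\le\|Z\|_\psi$.

\begin{theorem}\label{thm:linear}
Let $K_X^{-1/2}X$ and $Y$ be sub-Gaussian, and let $\cG$ be a set of linear maps that contains $0$. Put $\tau^2=\max\{\sigma^2(K_X^{-1/2}X)\,\sigma^2(Y),\ \sigma^2(Y)\}$. Then, for $D=\W$,
\begin{equation}\label{eq:rate}
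\mathcal E_n(D)\le c_d\,\lambda\,n^{-1/2}\bigl(1+(2\tau^2/\lambda)^{d+2}\bigr),
\end{equation}
where $c_d$ depends only on $d$.
\end{theorem}

For Lipschitz generators, the same bound holds for both losses.

\begin{theorem}\label{thm:lipschitz}
Let $X$ and $Y$ be sub-Gaussian. Let $\cG$ contain $0$ and consist of maps that are $L$-Lipschitz on the support of $P_X$. Then \eqref{eq:rate} holds for $D=\W$ and for $D=S_\lambda$, with $\tau^2=\max\{L^2\sigma^2(X),\ \sigma^2(Y)\}$.
\end{theorem}

\citet{reshetova} prove these bounds for classes that are star-shaped about $0$, with the larger exponent $\lceil5d/4\rceil+3$. Their statements follow from the ones above, because $1+x^p\le2(1+x^q)$ for $x\ge0$ and $0<p\le q$. The standing assumption $r\le d$ serves here only to keep $r$ out of the constant.

\subsection{Proofs}

Let $s=\lfloor d/2\rfloor+1$. We write $\lesssim$ for an inequality up to a factor that depends only on $d$. It is convenient to separate the second moments from the cost. Define
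\[
T(\mu,\nu)=\sup_{\pi\in\Pi(\mu,\nu)}\bigl\{\EE_\pi\ip UV-I_\pi(U;V)\bigr\}.
\]
Then, for every $b>0$,
\begin{equation}\label{eq:scaling}
\W(P_Z,P_Y)=\EE\|Z\|^2+\EE\|Y\|^2-\lambda\,T(P_{2bZ/\lambda},P_{Y/b}).
\end{equation}
The only result we quote from transport theory is the existence of dual potentials (\citealp{csiszar}; \citealp[Section 4]{nutz}). Below, $f$ and $g$ are $\frac12\|\cdot\|^2$ minus the usual potentials for the cost $\frac12\|u-v\|^2$.

\begin{proposition}\label{prop:dual}
If $\mu$ and $\nu$ have finite second moments, there are $f\in L^1(\mu)$ and $g\in L^1(\nu)$ such that $e^{\ip uv-f(u)-g(v)}\mu(du)\nu(dv)$ is a coupling of $\mu$ and $\nu$, and $T(\mu,\nu)=\int f\,d\mu+\int g\,d\nu$.
\end{proposition}

The first lemma adapts Propositions 1 and 2 of \citet{mena}. It asks only for a second moment of $\nu$, so we will not need the sub-Gaussian parameter of the empirical law.

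\begin{lemma}\label{lem:potential}
Let $A,m\ge1$, and suppose that $\int e^{\|u\|^2/A^2}d\mu\le2$ and $\int\|v\|^2d\nu\le m^2$. There is a smooth function $g$ on $\RR^d$ such that
\begin{align}
|\partial^\alpha g(v)|&\lesssim\bigl(Am(1+\|v\|)\bigr)^{2s}&&\text{for all $v$ and all $|\alpha|\le s$},\label{eq:derivatives}\\
T(\mu,\nu')-T(\mu,\nu)&\le\int g\,d(\nu'-\nu)&&\text{for all $\nu'$ with finite second moment}.\label{eq:tangent}
\end{align}
\end{lemma}

\begin{proof}
Take $f$ and $g$ from Proposition~\ref{prop:dual}, shifted by opposite constants so that $\int g\,d\nu=0$. Then $\int f\,d\mu=T(\mu,\nu)\le Am$. The marginal conditions say that, almost everywhere,
\[
f(u)=\ln\int e^{\ip uv-g(v)}\nu(dv),\qquad g(v)=\ln\int e^{\ip uv-f(u)}\mu(du).
\]
Use the second formula to define $g$ on all of $\RR^d$. Put $R=A(m+\|v\|)\ge1$ and $z=\|u\|/A$. Jensen's inequality gives $f(u)\ge-m\|u\|$ and $g(v)\ge-R$. Hence $\ip uv-f(u)\le Rz\le z^2+R^2/4$, and so $|g(v)|\le R^2$.

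Thus $g$ is a log-Laplace transform that is finite everywhere. It is therefore smooth, and its derivatives at $v$ are the cumulants of the probability measure
\[
\mu_v(du)=e^{\ip uv-f(u)-g(v)}\mu(du).
\]
The density here is at most $e^{Rz+R}$, which is at most $e^{z^2/2}$ when $z\ge3R$. So for $1\le k\le s$,
\[
\int z^k\,d\mu_v\le(3R)^k+\int z^ke^{z^2/2}\,d\mu\lesssim R^k.
\]
A cumulant of order $k$ is a fixed linear combination of products of moments of total order $k$. Hence $|\partial^\alpha g(v)|\lesssim(AR)^{|\alpha|}\le R^{2s}$ for $1\le|\alpha|\le s$. Since $R\le Am(1+\|v\|)$, this proves \eqref{eq:derivatives}.

Finally, the relative entropy of any $\pi\in\Pi(\mu,\nu')$ with respect to the probability measure $\mu_v(du)\nu'(dv)$ equals $I_\pi(U;V)-\EE_\pi\ip UV+\int f\,d\mu+\int g\,d\nu'$. It is nonnegative, which gives \eqref{eq:tangent}.
\end{proof}

The second lemma controls all such functions at once.

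\begin{lemma}\label{lem:hilbert}
Let $V\sim\nu$ with $\|V\|_\psi\le1$, and let $\nu_n$ be the empirical law of independent copies $V_1,\dots,V_n$. There is a random variable $\epsilon_n$ with $\EE\epsilon_n^2\lesssim1/n$ such that $|\int g\,d(\nu_n-\nu)|\lesssim\epsilon_n$ simultaneously for all smooth $g$ that satisfy $|\partial^\alpha g(v)|\le(1+\|v\|)^{2s}$ for all $v$ and all $|\alpha|\le s$.
\end{lemma}

\begin{proof}
Let $\cH$ be the weighted Sobolev space with Hilbert norm
\[
\|g\|_{\cH}^2=\sum_{|\alpha|\le s}\int|\partial^\alpha g(x)|^2e^{-\|x\|}\,dx.
\]
The functions in the statement have $\|g\|_{\cH}\lesssim1$. Since $s>d/2$, the Sobolev embedding on the unit ball around $v$ gives, for every $g\in\cH$,
\[
|g(v)|^2\lesssim\sum_{|\alpha|\le s}\int_{\|x-v\|<1}|\partial^\alpha g(x)|^2\,dx\le e^{\|v\|+1}\|g\|_{\cH}^2.
\]
So $g(v)=\ip{g}{k_v}_{\cH}$ for some $k_v\in\cH$ with $\|k_v\|_{\cH}^2\lesssim e^{\|v\|}$. Let $\epsilon_n=\|\frac1n\sum_ik_{V_i}-\EE k_V\|_{\cH}$. Then $|\int g\,d(\nu_n-\nu)|\le\|g\|_{\cH}\,\epsilon_n$, and independence gives $\EE\epsilon_n^2\le\EE\|k_V\|_{\cH}^2/n\lesssim1/n$.
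\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:linear} and \ref{thm:lipschitz}]
Let $b=\|Y\|_\psi\lesssim\tau$. If $b=0$, then $Q_Y^n=P_Y$ and the error is zero, so assume $b>0$. Let $\nu$ and $\nu_n$ be the images of $P_Y$ and $Q_Y^n$ under $y\mapsto y/b$, and put $m=1+(\int\|v\|^2d\nu_n)^{1/2}$. Both $\nu$ and $\nu_n$ have second moment at most $m^2$, and $\EE m^{8s}\lesssim1$ by Jensen's inequality.

Fix the sample and let $G$ be $G^*$ or $G_n$. We first show that
\begin{equation}\label{eq:generator}
\|G(X)\|_\psi\lesssim\tau m.
\end{equation}
Let $Q\in\{P_Y,Q_Y^n\}$ be the target for which $G$ is optimal. The triangle inequality in $L^2$ and a comparison with the zero generator give
\[
\bigl(\|G(X)\|_{L^2}-bm\bigr)_+^2\le\W(P_{G(X)},Q)\le b^2m^2+\theta,
\]
where $\theta=0$ if $D=\W$, and $\theta=\frac12\W(P_{G(X)},P_{G(X)})$ if $D=S_\lambda$. In Theorem~\ref{thm:linear}, it follows that $\|GK_X^{1/2}\|\le\|GX\|_{L^2}\le2bm$, and therefore
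\[
\|GX\|_\psi\le2bm\,\|K_X^{-1/2}X\|_\psi\lesssim\tau m.
\]
In Theorem~\ref{thm:lipschitz}, the independent coupling gives $\theta\le L^2\EE\|X\|^2\lesssim\tau^2$, so $\|G(X)\|_{L^2}\lesssim\tau m$. For $x$ in the support of $P_X$ we then have
\[
\|G(x)\|\le\EE\|G(X)\|+L\,\EE\|x-X\|\lesssim\tau m+L\|x\|,
\]
which again yields \eqref{eq:generator}.

Let $\mu_G$ be the law of $2bG(X)/\lambda$. By \eqref{eq:scaling}, for either loss,
\[
D(P_{G(X)},P_Y)-D(P_{G(X)},Q_Y^n)=\lambda\bigl(T(\mu_G,\nu_n)-T(\mu_G,\nu)\bigr)+c,
\]
where $c$ does not depend on $G$. Since $G_n$ is optimal for $Q_Y^n$,
\[
D(P_{G_n(X)},P_Y)-D(P_{G^*(X)},P_Y)\le\lambda\sum_{G\in\{G^*,G_n\}}\bigl|T(\mu_G,\nu_n)-T(\mu_G,\nu)\bigr|.
\]
By \eqref{eq:generator}, Lemma~\ref{lem:potential} applies to both $(\mu_G,\nu)$ and $(\mu_G,\nu_n)$ with $1\le A\lesssim(1+2\tau^2/\lambda)m$. Together with Lemma~\ref{lem:hilbert}, it gives
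\[
\bigl|T(\mu_G,\nu_n)-T(\mu_G,\nu)\bigr|\lesssim(Am)^{2s}\epsilon_n\lesssim(1+2\tau^2/\lambda)^{2s}\,m^{4s}\epsilon_n.
\]
By the Cauchy--Schwarz inequality, $\EE[m^{4s}\epsilon_n]\lesssim n^{-1/2}$. Since $2s\le d+2$, this proves \eqref{eq:rate}.
\end{proof}

\section{Conclusion}

In the linear/Gaussian setting, the entropic objective splits into a square that contains the generator and a function of the cross-covariance alone. Soft-thresholded PCA then follows from the single equation \eqref{eq:stationary}, and a variant of the same splitting handles the Sinkhorn divergence. Beyond this setting, the $n^{-1/2}$ generalization rate reduces to the variance of a sample mean in a fixed Hilbert space. We have not tried to optimize the dependence of that rate on $\lambda$ or $d$.

\end{document}
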